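\documentclass[11pt]{amsart}

\numberwithin{equation}{section}
\usepackage{amssymb,amsmath,amsfonts,amsthm,a4wide}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\mD}{\mathbb{D}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mT}{\mathbb{T}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\bm}{\mathbf{m}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dec}{dec}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}

\begin{document}

\title[Multi-objective $H^\infty$ control in Banach algebras]{Solvability
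of the multi-objective $H^\infty$ control problem in Banach
$*$-algebras of operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $R$ be a unital $*$-algebra of Hilbert space operators, such as a
Banach algebra of spatially decaying operators. We consider $H^\infty$
control with several objectives, data from $R$, and linear
time-invariant controllers. We show that controllers over $R$ approach
the unrestricted optimum for every plant if and only if the norm
closure of $R$ has the weak expectation property. Otherwise the loss
exceeds any given factor for some plant with two objectives, although
there is never a loss with one. For each factor, we give an explicit
finite-range plant on the Margulis expanders of odd order for which
coming within that factor of the optimum requires communication across
a fixed fraction of the diameter, once the graph is large. We also
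show that spatially invariant controllers suffice for all spatially
invariant plants on a countable group exactly when the group is
amenable.
\end{abstract}

\maketitle

\section{Introduction}

A feedback design usually has to meet more than one specification.
After the Youla parametrization, a linear system with $k$
specifications takes the form
\begin{eqnarray}
z_i&=&H_iw_i+U_iu \qquad (1\leq i\leq k),\\
y&=&V_1w_1+\dots+V_kw_k,
\end{eqnarray}
where the $w_i$ are disturbances, the $z_i$ are regulated outputs, $u$
is the control, $y$ is the measurement, and $H_i,U_i,V_i$ are stable
transfer matrices. Under a stable feedback law $u=Qy$, the transfer
matrix from $w_i$ to $z_i$ is
$$
T_i=H_i+U_iQV_i.
$$
The {\em multi-objective}, or {\em multidisk}, $H^\infty$ problem
\cite{DymHelMer,SchGahChi} is the convex problem of minimizing
$$
J(Q):=\max_{1\leq i\leq k}\|T_i\|_\infty .
$$
The basic example has $k=2$ and $T_1=Q$. The first objective then
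measures robustness against additive model errors, and the second
measures disturbance rejection.

For a spatially distributed system, the coefficients of the transfer
matrices lie in an algebra $R$ of operators with spatial decay, and one
needs a controller with the same decay. Since the work of Bamieh,
Paganini and Dahleh \cite{BamPagDah}, a central question has been
whether this requirement costs anything. For commutative Banach
algebras, under a symmetry condition, Curtain and Sasane \cite{CurSas}
showed that the linear-quadratic Riccati equation can be solved within
$R$, and Sasane \cite{Sas} did the same for the $H^\infty$ Riccati
equation. The linear-quadratic theory also covers $C^*$-algebras
\cite{Bun} and classes of noncommutative Banach and quasi-Banach
algebras \cite{Cur,MotSun}. On graphs with a growth bound there are
estimates independent of the size of the network \cite{Shi,ZhoMat}.

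All of these results concern a single objective. They leave open
whether the controller inherits the structure of the plant in convex
design generally, or only when there is a Riccati equation. In this
article we settle the question for $H^\infty$ objectives. The answer
depends on the algebra, and it can be negative for finite networks of
bounded degree.

The closest earlier work is in operator algebras. Farenick, Kavruk and
Paulsen \cite{FarKavPau} showed that Ando's $2\times2$ strictly
positive completion problem can be solved within every unital
$C^*$-algebra, whereas its $3\times3$ version characterizes Lance's
weak expectation property \cite{Lan}. Other characterizations, due to
Haagerup, are recalled below. The present problem needs two further
ingredients:
\begin{enumerate}
\item We have just two norm constraints, and no structure is imposed on
  the unknown $Q$. We show that causality supplies the structure: a
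  single $H^\infty$ bound can enforce any finite list of scalar linear
  relations among the entries of $Q(0)$ to any accuracy, using one
  frequency band for each relation.
\item On a finite network the weak expectation property holds
  trivially, so an obstruction has to be quantitative. It must also
  apply to controllers whose coefficients are chosen with knowledge of
  the whole network. We construct such an obstruction explicitly.
\end{enumerate}

\begin{notation}
Throughout, $\calH$ is a complex Hilbert space, and $R$ is a
$*$-subalgebra of $\calL(\calH)$ containing $I$. Its closure in the
operator norm is denoted by $\calA$. The algebra $R$ may have a Banach
algebra norm of its own, but $\|\cdot\|$ always means the operator
norm, also for matrices of operators.

Transfer matrices are functions of a variable $\lambda$ in the unit
disc $\mD$, whose boundary is $\mT$. In discrete time $\lambda$ is the
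unit delay, and in continuous time $\lambda=(1-s)/(1+s)$. A {\em plant
over $R$} consists of power series $H_i,U_i,V_i$ ($1\leq i\leq k$)
whose coefficients are matrices over $R$, of compatible sizes and with
summable norms. It is a {\em regular full information} plant if, for
each $i$, $V_i=I$ and $U_i^*U_i$ is invertible on $\mT$. For $k=1$ this
is the frequency domain form of the setting of \cite{Sas}.

A {\em controller} is a bounded holomorphic function $Q$ on $\mD$ whose
values are matrices over $\calL(\calH)$. Thus controllers are linear
and time-invariant, and may be dynamic. We put
\begin{eqnarray*}
\gamma&:=&\inf\{J(Q): Q\textrm{ is a controller}\},\\
\gamma_R&:=&\inf\{J(Q): Q\textrm{ is a polynomial whose coefficients
are matrices over }R\}.
\end{eqnarray*}
By Lemma~\ref{lemma_bidual}, $\gamma_R$ does not change if all
controllers with values over $\calA$ are admitted.
\end{notation}

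The main theorem of the article is as follows.

\begin{theorem}
\label{main_theorem}
The following are equivalent:
\begin{enumerate}
\item $\calA$ has the weak expectation property.
\item $\gamma_R=\gamma$ for every plant over $R$, with any number of
  objectives.
\item There is a constant $C$ such that $\gamma_R\leq C\gamma$ for
  every polynomial plant over $R$ with two objectives and $T_1=Q$.
\item $\gamma_R=\gamma$ for every regular full information plant over
  $R$ with two objectives.
\end{enumerate}
\end{theorem}

So the worst-case loss factor over $R$ is either $1$ or $\infty$. Two
is the least number of objectives that can cause a loss, because for
$k=1$ we have $\gamma_R=\gamma$ in every algebra
(Proposition~\ref{prop_one}). The property in (1) is the following.

\begin{definition}
$\calA$ has the {\em weak expectation property} if there is a unital
completely positive map $\Phi:\calL(\calH)\to\calA^{**}$ with
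$\Phi(a)=a$ for all $a\in\calA$. Here $\calA^{**}$ is the bidual of
$\calA$, which is a von Neumann algebra.
\end{definition}

Nuclear $C^*$-algebras, and in particular commutative ones, have this
property. We refer to \cite{BroOza} for this and for the standard facts
on completely positive maps used below.

Our second result shows that the loss occurs on finite networks. Let
$\calX_p$ be the graph on the $N=p^2$ points of $(\mZ/p\mZ)^2$ in which
$(x_1,x_2)$ is joined to
\begin{equation}
\label{eq_moves}
(x_1\pm1,x_2),\quad (x_1,x_2\pm1),\quad (x_1\pm x_2,x_2),\quad
(x_1,x_2\pm x_1).
\end{equation}
Up to the choice of generators, these are the expanders of Margulis
\cite{Mar}, and so their diameter is $O(\log N)$. A matrix $Z$ of
operators on $\ell^2(\calX_p)$ is an array of blocks $Z(x,y)$ indexed
by pairs of vertices. Its {\em range} is the largest graph distance
between vertices $x,y$ with $Z(x,y)\neq0$.

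\begin{theorem}
\label{theorem_network}
For every $\Gamma\geq1$ there are $c,p_0>0$ and a polynomial plant with
two objectives and $T_1=Q$ with the following properties. The entries
of its coefficients are real linear combinations of products of the
eight permutations \eqref{eq_moves}, by formulas independent of $p$.
On $\calX_p$, for every odd $p\geq p_0$:
\begin{enumerate}
\item some constant controller gives $\|T_1\|_\infty\leq1$ and $T_2=0$;
\item if $J(Q)\leq\Gamma$, then the range of $Q(0)$ is at least
  $\frac1{12}\log N$, and
  $$
  \frac1N\sum_{x,y}\|Q(0)(x,y)\|\geq c\log N.
  $$
\end{enumerate}
\end{theorem}

The size, degree, range and coefficients of the plant grow with
$\Gamma$, but they do not depend on $N$. In discrete time $Q(0)$ is the
instantaneous gain, so (2) applies even if all measurements are shared
globally after a delay of one step. The last inequality involves no
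metric. It rules out uniformly summable decay, and a bounded number of
links per vertex, however the links are laid out.

We will use the following theorem of Haagerup. See
\cite[Chapter~23]{Pis}; for (a), see Theorem~23.7 there, together with
Corollaries~22.16 and 22.19. For elements $a_1,\dots,a_n$ of a unital
$C^*$-algebra $\mathcal{B}$, the decomposable norm is
$$
\dec_{\mathcal{B}}(a):=\inf\Big\{\max\Big(\Big\|\sum_jP_j\Big\|,
\Big\|\sum_jP_j'\Big\|\Big):\;P_j,P_j'\in\mathcal{B},\;
\begin{bmatrix}P_j&a_j\\a_j^*&P_j'\end{bmatrix}\geq0\Big\}.
$$
For $\mathcal{B}=\calL(\calH)$, it is the completely bounded norm of
the map $e_j\mapsto a_j$ on $\ell^\infty_n$.

\begin{proposition}
\label{prop_haagerup}
Each of the following implies that $\calA$ has the weak expectation
property:
\begin{itemize}
\item[(a)] The inclusion $\calA\to\calA^{**}$ extends to a completely
  bounded map $\calL(\calH)\to\calA^{**}$.
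\item[(b)] $\dec_\calA(a)=\dec_{\calL(\calH)}(a)$ for every finite tuple
  $a$ in $\calA$.
\end{itemize}
\end{proposition}

Theorem~\ref{main_theorem} is proved in Section~\ref{Proof}. In
Section~\ref{Applications} we prove Theorem~\ref{theorem_network}, by
an elementary argument that does not use
Proposition~\ref{prop_haagerup}, and we treat spatially invariant
systems on groups.

\section{Proof of the main result}\label{Proof}

Two lemmas are needed. The first one brings a controller from the
bidual back to $R$.

\begin{lemma}
\label{lemma_bidual}
For a plant over $R$, the infimum $\gamma$ may be taken over polynomial
controllers. Moreover, if $Q$ is a bounded holomorphic function on
$\mD$ whose values are matrices over $\calA^{**}$, then
$\gamma_R\leq J(Q)$, where $J(Q)$ is computed in $\calA^{**}$.
\end{lemma}

\begin{proof}
The functions $H_i,U_i,V_i$ are uniformly continuous, and $Q$ is
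bounded. Hence
$$
H_i(\lambda)+U_i(\lambda)Q(\rho\lambda)V_i(\lambda)-T_i(\rho\lambda)
\longrightarrow0\qquad(\rho\uparrow1)
$$
uniformly on $\mD$. For $\rho<1$ the Taylor series of $Q(\rho\lambda)$
converges uniformly. This proves the first assertion, and in the second
it allows us to assume that $Q$ is a polynomial, say of degree $n$.

Let $c>J(Q)$ and $\epsilon>0$, and let $\beta$ exceed the norms of the
coefficients of $Q$. Let $\mathcal{C}$ be the convex set of polynomials
over $R$ of degree at most $n$ whose coefficients have norm at most
$\beta$. By Goldstine's theorem, $Q$ is a coefficientwise weak-$*$
limit of elements of $\mathcal{C}$. The functions $T_i'=H_i+U_iQ'V_i$,
for $Q'\in\mathcal{C}$, are equicontinuous on $\mT$. So there is a
finite set $\Lambda\subset\mT$ such that
$$
J(Q')\leq\max_{i,\;\zeta\in\Lambda}\|T_i'(\zeta)\|+\epsilon
\qquad(Q'\in\mathcal{C}).
$$
The tuples $(T_i'(\zeta))_{i,\zeta}$ form a convex subset of a finite
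$\ell^\infty$-sum of matrix spaces over $\calA$. Multiplication in
$\calA^{**}$ is separately weak-$*$ continuous, so the weak-$*$ closure
of this subset contains $(T_i(\zeta))_{i,\zeta}$, which has norm less
than $c$. By the Hahn--Banach separation theorem, the subset itself
meets the open ball of radius $c$. Thus $\gamma_R\leq c+\epsilon$.
\end{proof}

The second lemma turns a list of linear equations into one $H^\infty$
objective.

\begin{lemma}
\label{lemma_encoding}
Let $p_l,q_l\in\mC^n$ and $a_l\in R$ for $1\leq l\leq m$. There are
polynomials $H^{(\nu)},U^{(\nu)},V^{(\nu)}$ over $R$, for $\nu\geq1$,
such that:
\begin{itemize}
\item[(a)] If $X\in\calL(\calH)^{n\times n}$ and $p_l^\top Xq_l=a_l$ for
  all $l$, then $\|H^{(\nu)}+U^{(\nu)}XV^{(\nu)}\|_\infty\to0$.
\item[(b)] If $Q_\nu$ are controllers for which $\|Q_\nu\|_\infty$ and
  $\|H^{(\nu)}+U^{(\nu)}Q_\nu V^{(\nu)}\|_\infty$ remain bounded, then
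  $p_l^\top Q_\nu(0)q_l\to a_l$ in norm for all $l$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose distinct $\zeta_1,\dots,\zeta_m\in\mT$. On $\overline{\mD}$, the
function $|1+\overline{\zeta_l}\lambda|/2$ attains its maximum $1$ only
at $\zeta_l$. So for some $\mu>1$ the polynomials
$\psi_l(\lambda)=\mu(1+\overline{\zeta_l}\lambda)/2$ satisfy
$\|\psi_l\psi_{l'}\|_\infty<1$ whenever $l\neq l'$. Put
$$
U^{(\nu)}=\sum_l\psi_l^\nu\,p_l^\top,\qquad
V^{(\nu)}=\sum_l\psi_l^\nu\,q_l,\qquad
H^{(\nu)}=-\sum_l\psi_l^{2\nu}\,a_l .
$$
In (a), the function in question is
$\sum_{l\neq l'}(\psi_l\psi_{l'})^\nu p_l^\top Xq_{l'}$, which tends to
$0$ uniformly.

For (b), fix $l$. On the nonempty open set
$\{\lambda\in\mD:|\psi_l(\lambda)|>1\}$ we have $|\psi_{l'}|<1$ for all
$l'\neq l$. Dividing $H^{(\nu)}+U^{(\nu)}Q_\nu V^{(\nu)}$ by
$\psi_l^{2\nu}$, we see that $p_l^\top Q_\nu(\lambda)q_l\to a_l$ at each
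point of this set. These functions are holomorphic and uniformly
bounded on $\mD$. By Vitali's theorem for Banach space valued functions
\cite[Theorem~3.14.1]{HilPhi}, they converge in norm to $a_l$
throughout $\mD$, and in particular at $0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main_theorem}]
Clearly (2) implies (3) and (4).

\smallskip

\noindent (1)$\Rightarrow$(2). The map $\Phi$ fixes $\calA$, so $\calA$
lies in its multiplicative domain. Hence $\Phi(axb)=a\Phi(x)b$ for
$a,b\in\calA$ and $x\in\calL(\calH)$. Applying $\Phi$ entrywise to a
polynomial controller $Q$, we obtain
\begin{equation}
\label{eq_bimodule}
H_i+U_i\Phi(Q)V_i=\Phi(H_i+U_iQV_i).
\end{equation}
As $\Phi$ is completely contractive, $J(\Phi(Q))\leq J(Q)$.
Lemma~\ref{lemma_bidual} now gives $\gamma_R\leq\gamma$.

\smallskip

\noindent (3)$\Rightarrow$(1). Let $B\in\calL(\calH)^{n\times n}$ with
$\|B\|\leq1$. We claim that there is $X\in(\calA^{**})^{n\times n}$ with
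$\|X\|\leq C$ such that, for scalars $c_{ij}$,
\begin{equation}
\label{eq_claim}
\sum_{i,j}c_{ij}X_{ij}=\sum_{i,j}c_{ij}B_{ij}
\quad\textrm{whenever the right hand side lies in }R.
\end{equation}
Consider the following equations for an operator matrix $\widetilde X$
of size $n^2$, where $e_1,\dots,e_n$ is the standard basis of $\mC^n$:
\begin{align*}
(\alpha\otimes e_i)^\top\widetilde X(\beta\otimes e_j)&=0
&&\textrm{if }\alpha,\beta\in\mC^n\textrm{ and }\alpha^\top\beta=0,\\
\Big(\sum_{i,j}c_{ij}\,e_j\otimes e_i\Big)^{\!\top}\widetilde X
\Big(\sum_je_j\otimes e_j\Big)&=\sum_{i,j}c_{ij}B_{ij}
&&\textrm{if the right hand side lies in }R.
\end{align*}
The first family says that $\widetilde X=I_n\otimes X$ for some $X$, and
the second then says that \eqref{eq_claim} holds. The matrix
$I_n\otimes B$ is a solution. The left hand sides span a
finite-dimensional space of scalar linear forms in the entries, so
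finitely many of the equations imply the rest.

Apply Lemma~\ref{lemma_encoding} to these finitely many equations, and
consider the plants
$$
T_1=Q,\qquad T_2=H^{(\nu)}+U^{(\nu)}QV^{(\nu)}.
$$
By part (a), the constant controller $I_n\otimes B$ shows that
$\gamma\leq1$ for large $\nu$. So (3) provides polynomials $Q_\nu$ over
$R$ with $J(Q_\nu)\leq C+1/\nu$. By part (b), a weak-$*$ cluster point
of the matrices $Q_\nu(0)$ solves the equations over $\calA^{**}$. Its
norm is at most $C$, and the claim follows.

We finish by compactness, as in Kirchberg's local description of the
weak expectation property \cite{Kir}. The set of all functions
$\Phi:\calL(\calH)\to\calA^{**}$ with $\|\Phi(b)\|\leq C\|b\|$ is compact
for pointwise weak-$*$ convergence. Each condition of one of the forms
$$
\Phi(\alpha b+b')=\alpha\Phi(b)+\Phi(b'),\qquad
\Phi(a)=a\;\;(a\in R),\qquad
\|[\Phi(b_{ij})]\|\leq C\|[b_{ij}]\|
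$$
defines a closed subset. Given finitely many such conditions, let $B$
be the direct sum of all the nonzero square matrices and single
operators occurring in them, each scaled to have norm $1$. By
\eqref{eq_claim}, the assignment $B_{ij}\mapsto X_{ij}$ defines a linear
map on the span of the entries of $B$, and this map fixes the elements
of $R$ in that span. Let $\Phi$ agree with it on the operators that
occur, and be $0$ elsewhere. Then $\Phi$ meets the given conditions. By
compactness, some $\Phi$ meets all the conditions. It is completely
bounded, and it fixes $\calA$ by continuity. So
Proposition~\ref{prop_haagerup}(a) applies.

\smallskip

\noindent (4)$\Rightarrow$(1). We verify the condition in
Proposition~\ref{prop_haagerup}(b). Both sides are norms bounded by
$\sum_j\|a_j\|$, and $\dec_\calA\geq\dec_{\calL(\calH)}$. So it suffices
to take $a_1,\dots,a_n\in R$ with $\dec_{\calL(\calH)}(a)<1$, and to show
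that $\dec_\calA(a)\leq1$. Put
$$
b_j=\begin{bmatrix}0&a_j\\a_j^*&0\end{bmatrix}.
$$
Take the matrices $\mathrm{diag}(P_j,P_j')$ from the definition of
$\dec_{\calL(\calH)}(a)$, and share out equally the difference between
$I$ and their sum. This gives $\Pi_j\in\calL(\calH)^{2\times2}$ such that
$\sum_j\Pi_j=I$ and all $\Pi_j\pm b_j$ are positive and invertible.

Let $\epsilon>0$. Partition $\mT$ into arcs $\omega_1,\dots,\omega_n$
with midpoints $\zeta_j$, and put
$$
h_j(\lambda)=\frac{1+\rho\overline{\zeta_j}\lambda}
{1-\rho\overline{\zeta_j}\lambda},\qquad B=\sum_jh_jb_j.
$$
Then $h_j(0)=1$, and $\re h_j$ is a Poisson kernel. We fix $\rho<1$ so
close to $1$ that $\|\int_{\omega_j}\re B-b_j\|\leq\epsilon$ for all
$j$, where integrals are taken with respect to normalized arc length.
For $\delta>0$, consider the regular full information plant with the two
objectives
$$
T_\pm=I-\delta\,(I+\lambda Q\pm B).
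$$
For the controller defined by $I+\lambda Q=\sum_jh_j\Pi_j$, the
expression in brackets is $\sum_jh_j(\Pi_j\pm b_j)$. It is bounded, and
its real part is bounded below by a positive multiple of $I$. Hence
$\gamma<1$ if $\delta$ is small.

By (4), some polynomial $Q$ over $R$ has $\|T_\pm\|_\infty<1$. This
forces $\re(I+\lambda Q)\pm\re B\geq0$ on $\mT$. The matrices
$\Pi_j'=\int_{\omega_j}\re(I+\lambda Q)$ have entries in $R$, and
$$
\sum_j\Pi_j'=I,\qquad \Pi_j'+\epsilon I\pm b_j\geq0 .
$$
Conjugate the inequality with the minus sign by $\mathrm{diag}(I,-I)$,
and average it with the other one. We get $D_j+\epsilon I+b_j\geq0$,
where $D_j$ is the diagonal part of $\Pi_j'$. Since $\sum_jD_j=I$, it
follows that $\dec_\calA(a)\leq1+n\epsilon$. As $\epsilon$ was
arbitrary, the theorem is proved.
\end{proof}

For comparison, we record that one objective never causes a loss. This
is a frequency domain counterpart of the result of \cite{Sas}. The
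proof only keeps track of the algebra in the classical reduction to
Nehari's problem.

\begin{proposition}
\label{prop_one}
If $k=1$, then $\gamma_R=\gamma$ for every $R$ and every plant over $R$.
\end{proposition}

\begin{proof}
By scaling, it suffices to show that $\gamma_R\leq1$ if $J(Q)<1$ for a
polynomial controller $Q$. Replace $H,U,V$ by
$$
\begin{bmatrix}H&0\\0&0\end{bmatrix},\qquad
\begin{bmatrix}U\\\delta I\end{bmatrix},\qquad
\begin{bmatrix}V&\delta I\end{bmatrix}.
$$
This lowers no cost, and for small $\delta>0$ we still have $J(Q)<1$. So
we may assume that $U^*U$ and $VV^*$ are invertible on $\mT$. Represent
$\calM=\calA^{**}$ as a von Neumann algebra on a Hilbert space $\calK$.
Arveson's extension theorem gives a unital completely positive map
$\calL(\calH)\to\calL(\calK)$ fixing $\calA$. As in \eqref{eq_bimodule},
it produces a controller over $\calL(\calK)$ of cost less than $1$.

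From now on, identify functions with their Laurent operators on doubly
infinite sequences. With $U^+=(U^*U)^{-1}U^*$ and $D=I-H^*(I-UU^+)H$, we
have for every $X$
$$
I-(H+UXV)^*(H+UXV)=D-(U^+H+XV)^*U^*U(U^+H+XV).
$$
Some $X$ makes the left hand side positive and invertible, so $D$ is
positive and invertible. Thus $\|H+UXV\|\leq1$ is equivalent to
$\|(U^*U)^{1/2}(U^+H+XV)D^{-1/2}\|\leq1$, and likewise for strict
inequalities. The same step applied to the adjoint brings the condition
to the form $\|G+L_1XL_2\|\leq1$, where $G,L_1,L_2$ are Laurent operators
with entries in $\calM$, and $L_1,L_2$ are invertible.

By spectral factorization \cite{RosRov}, $L_1^*L_1=W_1^*W_1$ and
$L_2L_2^*=W_2W_2^*$, where $W_i$ and $W_i^{-1}$ are bounded and
holomorphic. The factors with $W_i(0)\geq0$ are unique. So they commute
with the unitaries of the commutant $\calM'$, and have entries in
$\calM$. The condition becomes $\|G'+W_1XW_2\|\leq1$, with $G'$ over
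$\calM$. This is a Nehari problem for the unknown $W_1XW_2$, and it is
solvable over $\calL(\calK)$. So the Hankel operator of $G'$ is a
contraction.

Parrott's proof of Nehari's theorem \cite{Par} now constructs the
Taylor coefficients of a solution one at a time. Each step completes a
block matrix
$\left[\begin{smallmatrix}?&b\\c&d\end{smallmatrix}\right]$, whose known
row and column are contractions, to a contraction. One may use any
weak-$*$ cluster point of $-bd^*(sI-dd^*)^{-1}c$ as $s\downarrow1$, and
this choice has entries in $\calM$. We obtain a controller over $\calM$
of cost at most $1$, and Lemma~\ref{lemma_bidual} applies.
\end{proof}

We make two observations. First, for a full information plant the $T_i$
can be stacked into one column, and Proposition~\ref{prop_one} gives
$\gamma_R\leq\sqrt k\,\gamma$ for every $R$. So the equality in
Theorem~\ref{main_theorem}(4) cannot be weakened to an inequality as in
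(3).

Second, algebraic operations, adjoints, inverses, and the continuous and
holomorphic functional calculi all stay within the $C^*$-algebra
generated by the data. The stabilizing solution of a Riccati equation is
obtained in this way, from a Riesz projection of the Hamiltonian. By
Theorem~\ref{main_theorem} and the examples below, no construction of
this kind can solve the two-objective problem for general operator data,
even to within a constant factor.

\section{Application to networks and spatially invariant
systems}\label{Applications}

Let $R$ be the algebra of bounded finite-range operators on a connected
graph of bounded degree. If the graph has Yu's property A, as lattices
and trees do, then $\calA$ is nuclear \cite[Theorem~5.3]{SkaTuYu}. By
Theorem~\ref{main_theorem}, finite-range controllers then approach the
centralized optimum for any number of objectives. For expanders, $\calA$
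is known to be neither nuclear nor exact \cite{Sak}, but this does not
decide the weak expectation property. We therefore argue directly.

All our examples use one plant. It asks for a splitting of unitaries
into a bounded row and a bounded column. Such splittings were used for
free groups by Haagerup and Pisier \cite{HaaPis}. Let $\Gamma\geq1$, let
$d\geq64\Gamma^2$ be an integer, and put
$$
M=4(2d+3)\Gamma,\qquad
\bm(\lambda)=(1,\lambda,\lambda^3,\lambda^5,\dots,\lambda^{2d-1})^\top .
$$
Given unitaries $S_1,\dots,S_d$ and an operator $F$, the objectives are
\begin{equation}
\label{eq_plant}
T_1=Q,\qquad
T_2(\lambda)=\bm(M\lambda)^\top Q(\lambda)\,\bm(M\lambda)
-\sum_{j=1}^d(M\lambda)^{2j-1}S_jF .
\end{equation}
The rows and columns of $Q$ are indexed by $0,\dots,d$.

\begin{lemma}
\label{lemma_plant}
The plant \eqref{eq_plant} has the following properties.
\begin{itemize}
\item[(a)] Suppose that $S_jF=Y_j+Y_j'$, where $\sum_jY_jY_j^*\leq\mu I$
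  and $\sum_jY_j'^*Y_j'\leq\mu I$. Then a constant controller gives
  $\|T_1\|_\infty\leq\sqrt\mu$ and $T_2=0$.
\item[(b)] Suppose that $J(Q)\leq\Gamma$, and put $Z_j=S_j^*Q_{0j}(0)$.
  Let $\varphi$ be a state on a $C^*$-algebra containing $F$, the $S_j$
  and the entries of $Q(0)$. If $|\varphi(F)|\geq3/4$, then
  $$
  \frac1d\sum_{j=1}^d|\varphi(Z_j)-\varphi(S_jZ_jS_j^*)|\geq\frac14 .
  $$
\end{itemize}
\end{lemma}

\begin{proof}
For (a), take $Q_{0j}=Y_j$ and $Q_{j0}=Y_j'$ for $j\geq1$, and let all
other entries be $0$.

For (b), put $X=Q(0)$. For $\lambda\in\mT$ we have
$$
T_2(\lambda/M)=\bm(\lambda)^\top X\bm(\lambda)
-\sum_j\lambda^{2j-1}S_jF
+\bm(\lambda)^\top\big(Q(\lambda/M)-X\big)\bm(\lambda).
$$
By the Schwarz lemma, the last term has norm at most $2(d+1)\Gamma/M$.
The coefficient of $\lambda^{2j-1}$ on the left has norm at most
$\Gamma/M$. The same coefficient of $\bm^\top X\bm$ is $X_{0j}+X_{j0}$,
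since all exponents in $\bm$ except the first are odd. Therefore
$$
\|X_{0j}+X_{j0}-S_jF\|\leq(2d+3)\Gamma/M=1/4,
$$
and so $|\varphi(Z_j)|\geq\frac12-|\varphi(S_j^*X_{j0})|$. Since
$\|X\|\leq\Gamma$, the Cauchy--Schwarz inequality gives
$$
\sum_j|\varphi(S_j^*X_{j0})|\leq\sum_j\varphi(X_{j0}^*X_{j0})^{1/2}
\leq\sqrt d\,\Gamma,\qquad
\sum_j|\varphi(X_{0j}S_j^*)|\leq\sum_j\varphi(X_{0j}X_{0j}^*)^{1/2}
\leq\sqrt d\,\Gamma .
$$
As $S_jZ_jS_j^*=X_{0j}S_j^*$, the average in (b) is at least
$\frac12-2\Gamma/\sqrt d\geq\frac14$.
\end{proof}

Like Margulis, we use the action of $SL_2(\mZ)$ on the torus
$\mR^2/\mZ^2$ of spatial frequencies. Our matrices will fix the frequency
$\theta_*=(\frac12,\frac12)$. For odd $p$ this frequency does not occur
on $\calX_p$, which makes a splitting possible. A local controller,
however, cannot distinguish $\theta_*$ from the nearby frequencies that
do occur. Put
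$$
a=\begin{bmatrix}1&2\\0&1\end{bmatrix},\qquad
b=\begin{bmatrix}1&0\\2&1\end{bmatrix},\qquad
g_j=a^jba^{-j}\quad(1\leq j\leq d).
$$
Since $g_j\equiv I$ modulo $2$, each $g_j$ fixes $\theta_*$. We write
$|\cdot|$ for the maximum norm on $\mR^2$, and fix an integer $L$
bounding the induced norms of all $g_j$, $g_j^\top$ and their inverses.

\begin{lemma}
\label{lemma_torus}
There are a real, even trigonometric polynomial $f$ on $\mR^2/\mZ^2$,
with $0\leq f\leq1$ and $f(\theta_*)=1$, and Borel sets
$O_1,\dots,O_d$, such that the sets $g_jO_j$ are pairwise disjoint and
$$
f(\theta)^2\cdot\#\{j:\theta\notin O_j\}\leq1
\qquad\textrm{for all }\theta\neq\theta_* .
$$
\end{lemma}

\begin{proof}
Let $E=\{v\in\mR^2:v_2\neq0,\;-1<v_1/v_2\leq1\}$. The sets $E_j=a^jE$ are
pairwise disjoint, because $a$ adds $2$ to $v_1/v_2$. If $v\neq0$ and
$v\notin E$, then $v_1\neq0$ and $-1\leq v_2/v_1<1$. As $b$ adds $2$ to
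$v_2/v_1$, it follows that $bv\in E$. Conjugating by $a^j$, we see that
$g_jv\in E_j$ whenever $v\neq0$ and $v\notin E_j$.

Write $\theta=\theta_*+v(\theta)$ with $v(\theta)\in[-\frac12,\frac12)^2$,
and set
$$
O_j=\{\theta:\;0<|v(\theta)|<1/(2L),\;\;v(\theta)\notin E_j\}.
$$
For $\theta\in O_j$ we have $v(g_j\theta)=g_jv(\theta)\in E_j$. So the
sets $g_jO_j$ are pairwise disjoint. If $0<|v(\theta)|<1/(2L)$, then
$\theta\notin O_j$ for at most one $j$. Finally, take
$$
f(\theta)=\Big(\frac{\sin^2\pi\theta_1+\sin^2\pi\theta_2}{2}\Big)^\ell,
$$
with $\ell$ so large that $f^2\leq1/d$ wherever $|v(\theta)|\geq1/(2L)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem_network}]
On $\ell^2(\calX_p)$ define
$$
(\tau_t\xi)(x)=\xi(x+t)\quad(t\in\mZ^2),\qquad
(S_j\xi)(x)=\xi(g_j^\top x).
$$
The characters $x\mapsto e^{2\pi i\theta\cdot x}$, for
$\theta\in(p^{-1}\mZ/\mZ)^2$, form an orthogonal basis. For a bounded
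Borel function $\chi$ on the torus, let $\chi(\tau)$ be the operator
that multiplies the character of frequency $\theta$ by $\chi(\theta)$.
Then
\begin{equation}
\label{eq_covariance}
S_j^*\tau_tS_j=\tau_{g_j^\top t},\qquad
S_j^*\chi(\tau)S_j=(\chi\circ g_j)(\tau).
\end{equation}
We use the plant \eqref{eq_plant} with these $S_j$ and with $F=f(\tau)$.
The operator $F$ is a fixed real linear combination of the $\tau_t$ with
$|t|\leq\ell$, so the plant has the stated form.

\smallskip

\noindent {\em Step 1: the centralized controller.} Put
$Y_j=S_j\,(f1_{O_j})(\tau)$ and $Y_j'=S_jF-Y_j$. Since $p$ is odd,
$\theta_*$ is not among the frequencies. By \eqref{eq_covariance} and
Lemma~\ref{lemma_torus},
$$
\sum_jY_jY_j^*\leq\sum_j1_{g_jO_j}(\tau)\leq I,\qquad
\sum_jY_j'^*Y_j'=\Big(f^2\sum_j(1-1_{O_j})\Big)(\tau)\leq I.
$$
So (1) follows from Lemma~\ref{lemma_plant}(a).

\smallskip

\noindent {\em Step 2: an inequality at each scale.} Let $\tr$ be the
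normalized trace. For a positive integer $K\leq p/(2L)$, put
$$
\kappa_K(t)=(-1)^{t_1+t_2}\Big(1-\frac{|t_1|}K\Big)_+
\Big(1-\frac{|t_2|}K\Big)_+,\qquad
\varphi_K(Z)=\sum_{t\in\mZ^2}\kappa_K(t)\tr(\tau_tZ).
$$
The operator $\sum_t\kappa_K(t)\tau_t$ has normalized trace $1$. It is
positive, because its symbol is a product of Fej\'er kernels centred at
$\theta_*$. So $\varphi_K$ is a state. If $K\geq\ell$, then
$\varphi_K(\tau_t)=\kappa_K(t)$ for $|t|\leq\ell$. Hence $\varphi_K(F)$
does not depend on $p$, and it tends to $f(\theta_*)=1$ as $K\to\infty$.
Fix $K_0\geq\ell$ such that $\varphi_K(F)\geq3/4$ for $K\geq K_0$.

By \eqref{eq_covariance},
\begin{equation}
\label{eq_defect}
\varphi_K(Z)-\varphi_K(S_jZS_j^*)
=\sum_{t\in\mZ^2}\big(\kappa_K(t)-\kappa_K(g_j^{-\top}t)\big)\tr(\tau_tZ).
\end{equation}
Both values of $\kappa_K$ vanish if $|t|\geq LK$. They carry the same
sign, since $g_j\equiv I$ modulo $2$, and their moduli lie between
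$1-2L|t|/K$ and $1$. So their difference has modulus at most $2L|t|/K$.

Now let $J(Q)\leq\Gamma$, let $Z_j$ be as in Lemma~\ref{lemma_plant}(b),
and put $z(x,y)=\frac1d\sum_j|Z_j(x,y)|$. Write $|x-y|$ for the least
norm of a representative of $x-y$ in $\mZ^2$. We have
$\tr(\tau_tZ)=\frac1N\sum_yZ(y+t,y)$ and $LK\leq p/2$. So
Lemma~\ref{lemma_plant}(b) and \eqref{eq_defect} give
\begin{equation}
\label{eq_scale}
\frac1N\sum_{|x-y|<LK}\frac{|x-y|}K\,z(x,y)\geq\frac1{8L}
\qquad\textrm{for }K_0\leq K\leq\frac p{2L}.
\end{equation}

\smallskip

\noindent {\em Step 3: the absolute sum.} Add the inequalities
\eqref{eq_scale} over those $K$ that are powers of $2$. There are
$\log_2p-O(1)$ of them. For each pair $(x,y)$, the weights $|x-y|/K$ that
occur add up to at most $2L$. Hence
$$
\frac1N\sum_{x,y}z(x,y)\geq\frac{\log_2p-O(1)}{16L^2}.
$$
The $S_j$ are permutation matrices, so
$\sum_{x,y}z(x,y)\leq\sum_{x,y}\|Q(0)(x,y)\|$. This proves the inequality
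displayed in (2).

\smallskip

\noindent {\em Step 4: the range.} Let $r$ be the largest range of the
$Z_j$. It exceeds the range of $Q(0)$ by at most a constant. If
$z(x,y)\neq0$, then $x=hy+s$ modulo $p$, where $y\mapsto hy+s$ is a
composition of at most $r$ of the maps \eqref{eq_moves}, regarded as
affine maps of $\mZ^2$. There are at most $9^r$ such compositions, and
the entries of $h$ and $s$ have modulus at most $2^r$. We estimate the
contribution of each one to the left hand side of \eqref{eq_scale},
using $z\leq\Gamma$.

If $h=I$, the contribution is at most $\Gamma2^r/K$. If $h\neq I$, choose
a nonzero entry $\alpha$ of $h-I$, so that $|\alpha|\leq2^{r+1}$. The
coordinate of $(h-I)y+s$ in the row of $\alpha$ takes any given value
modulo $p$ for at most $|\alpha|p$ points $y$. So $|x-y|<LK$ holds for at
most $2^{r+2}LKp$ points $y$, and the contribution is at most
$2^{r+2}\Gamma L^2K/p$. With $K=\lfloor\sqrt p\rfloor$ we obtain
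$18^r\geq c'\sqrt p$, where $c'>0$ does not depend on $p$. Thus
$$
r\geq\frac{\log N}{4\log18}-O(1).
$$
Since $4\log18<12$, the bound on the range follows for large $p$.
\end{proof}

Let $R$ consist of the sequences of operators on the spaces
$\ell^2(\calX_p)$, $p$ odd, with bounded norm and bounded range.
Theorems~\ref{main_theorem} and \ref{theorem_network} show that its
closure lacks the weak expectation property. Consequently
$\gamma_R>\gamma$ also for some regular full information plant over $R$
with two objectives.

Finally, let $G$ be a countable group and $\calH=\ell^2(G)$. An operator
is {\em spatially invariant} if it commutes with the right translations.
Examples are the left convolutions by elements of the group ring
$\mC[G]$ and of the Wiener algebra $\ell^1(G)$. A controller is spatially
invariant if the entries of its values are. For abelian groups and one
objective, spatially invariant controllers suffice \cite{BamPagDah}, and
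\cite{Sas} addresses their membership in Wiener algebras. With two
objectives, the situation is as follows.

\begin{theorem}
\label{theorem_groups}
Let $G$ be a countable group, and let $\Gamma\geq1$.
\begin{enumerate}
\item If $G$ is amenable and $\mC[G]\subset R\subset\ell^1(G)$, then
  $\gamma_R=\gamma$ for every plant over $R$.
\item If $G$ is not amenable, then there is a plant over $\mC[G]$ with
  two objectives such that $\gamma\leq1$, but $J(Q)>\Gamma$ for every
  spatially invariant controller $Q$.
\item If $G=\mZ^2\rtimes SL_2(\mZ)$, then there is a plant over $\mC[G]$
  with two objectives such that $J(Q)\leq1$ for some spatially invariant
  controller, but $J(Q)>\Gamma$ whenever $Q(0)$ has entries in
  $\ell^1(G)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Here $\calA$ is the reduced $C^*$-algebra of $G$, which is nuclear
\cite{Lan}. So Theorem~\ref{main_theorem} applies.

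(2) By Kesten's theorem \cite{Kes}, the average of the left translations
over some finite symmetric set has norm less than $1$. Expanding a high
power of this average, we get a list $s_1,\dots,s_d$ in $G$, symmetric
when counted with multiplicity, whose left translations $S_j$ satisfy
$$
d\geq64\Gamma^2\mu,\qquad\textrm{where }A=\sum_jS_j\textrm{ and }
\mu=2\|A\|.
$$
Take a strictly positive $h_0\in\ell^2(G)$, and put
$h=(\mu I-A)^{-1}h_0$. Then $h>0$ and $Ah\leq\mu h$. So for each $x$ there
are at most $\mu$ indices $j$ with $h(s_jx)\geq h(x)$, and at most $\mu$
with $h(s_j^{-1}x)\geq h(x)$. Let $Y_j'\delta_x=\delta_{s_jx}$ if
$h(s_jx)\geq h(x)$, and $Y_j'\delta_x=0$ otherwise. Put $Y_j=S_j-Y_j'$.
Then $\sum_jY_j'^*Y_j'$ and $\sum_jY_jY_j^*$ are diagonal, with entries
at most $\mu$.

Consider \eqref{eq_plant} with $F=I$, and with $\Gamma\sqrt\mu$ in place
of $\Gamma$. By Lemma~\ref{lemma_plant}(a), $\gamma\leq\sqrt\mu$. The
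state $\tr(Z)=\langle Z\delta_e,\delta_e\rangle$ is a trace on the
spatially invariant operators. So Lemma~\ref{lemma_plant}(b) excludes a
spatially invariant $Q$ with $J(Q)\leq\Gamma\sqrt\mu$. Dividing $H_2$ and
the controllers by $\sqrt\mu$ gives (2).

(3) Let $\tau_t$ be the left translation by $t\in\mZ^2$, and let $S_j$ be
the left translation by $g_j^{-\top}\in SL_2(\mZ)$. The $\tau_t$ generate
a copy of $L^\infty(\mR^2/\mZ^2)$ consisting of spatially invariant
operators, and \eqref{eq_covariance} holds. Take $F=f(\tau)$. Since
$\{\theta_*\}$ is a null set, Step~1 above gives a spatially invariant
controller with $J(Q)\leq1$.

Define the states $\varphi_K$ as in Step~2, for all $K\geq1$, using the
trace from the proof of (2). Again $\varphi_K(F)\to1$. If
$Z\in\ell^1(G)$, then $\sum_t|\tr(\tau_tZ)|<\infty$, and so
\eqref{eq_defect} tends to $0$ as $K\to\infty$ by dominated convergence.
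By Lemma~\ref{lemma_plant}(b), a controller with $J(Q)\leq\Gamma$ cannot
have all entries of $Q(0)$ in $\ell^1(G)$.
\end{proof}

\end{document}
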